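# Minimax Estimation of a Shared Graphon from Multiple Networks with Noisy Latent Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a graphon can be estimated from several networks drawn from it when the latent position of every node is measured with noise. The networks share no nodes and may have any sizes. For $\alpha$-Hölder graphons with $1/2\le\alpha\le1$ and uniform or Laplace noise, we determine the minimax integrated squared error up to logarithmic factors, for every list of sizes. The rate is set by two separate requirements: the data must reveal the graphon up to a relabeling, and they must undo that relabeling. For $K$ networks with $n$ nodes each, there are up to four regimes, one of which is a plateau. For Lipschitz graphons and uniform noise, the error stays at order $1/n$ for all $K$ between $n^{1/2}$ and $n^2$. With unequal sizes, one large network and many small ones can together give a polynomially smaller error than either gives alone.

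## I. Introduction

Network data often arrive as a collection, such as one brain network per subject. Members of a collection seldom have the same nodes or even the same size, so they cannot be averaged edge by edge. A common graphon [2] allows them to be pooled. Each node has a latent position in $[0,1]$, and one function of two positions gives the edge probabilities in every network.

Navarro and Segarra [1] use this model to infer several networks jointly. They first take the positions as known, as when sensor locations are recorded. They then allow the recorded positions to be noisy, and show experimentally that correcting them improves the graphon estimate. This leaves a basic question: *how much can a collection of networks with noisy positions reveal about the shared graphon, and how does the answer depend on their number and sizes?*

The question is not ordinary regression with errors in variables. All edges at a node share one measurement error, and in a large network those edges show which nodes behave alike. It is not ordinary graphon estimation either. Noisy positions make the graphon identifiable as a function, so recovery up to relabeling is not enough.

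Our contributions are as follows:

1. We determine the minimax rate, up to logarithmic factors, for an arbitrary list of network sizes.
2. For equal sizes, we exhibit a plateau on which multiplying the number of networks by more than $n$ does not improve the rate.
3. We show that large and small networks are complementary.
4. We give an estimator attaining the rate. It learns an unlabeled template from the edges, and uses the noisy positions only to choose among relabelings of that template.

Section II fixes notation and reviews earlier work, and Section III states the problem. Section IV presents the rates, Section V constructs the estimator, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the $L^2$ norm. Divide $[0,1]$ into $m$ equal cells, and let $\iota_m(x)$ be the index of the cell containing $x$. An $m\times m$ matrix is identified with the corresponding step function on $[0,1]^2$, so that $\|Q\|^2=m^{-2}\sum_{a,b}Q_{ab}^2$. Positive constants $c,C$ may change from line to line and depend only on the parameters $\alpha,L,\sigma$ introduced below.

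### B. Graphons

Let $\mathcal H$ be the set of symmetric functions $W:[0,1]^2\to[0,1]$ with
$$|W(x,y)-W(x',y)|\le L|x-x'|^\alpha .$$
This set is closed and convex in $L^2$, and $\Pi$ denotes the projection onto it. For $V\in\mathcal H$, let $V^m$ be the matrix of values of $V$ at the cell centers. Then $\|V-V^m\|_\infty\le 2Lm^{-\alpha}$.

### C. Related Work

**Graphon estimation.** For one network without position data, the minimax rate for the matrix of edge probabilities is due to Gao, Lu and Zhou [4]. Klopp, Tsybakov and Verzelen [5] also treat the graphon up to relabeling. Our template is their least squares fit, computed jointly over networks. For networks of different sizes, Sogan and Rebafka [6] prove consistency under monotone degrees. We assume no such condition.

**Node covariates.** The closest works are [1] and that of Chandna, Olhede and Wolfe [3], who analyze a local linear graphon estimator using node covariates. Chandna and Maugis [7] allow noisy network-level covariates on a common node set. Graham, Niu and Powell [8] give minimax rates for dyadic regression with exactly observed covariates. For independent data with errors in variables, the classical squared error rate is $n^{-2\alpha/(2\alpha+2\beta+1)}$, where $\beta$ is the order of the noise [9]. We know of no earlier minimax rate for the present problem, even with one network.

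**Tools.** We use deconvolution weights [10], Birgé's rule for selection by pairwise tests [11], and the covering bound on mutual information of Yang and Barron [14]. The lower bound relies on the information-percolation method of Polyanskiy and Wu [12] and Abbe and Boix-Adserà [13]. One of our regimes is analogous to the low-signal regime of multi-reference alignment [15].

## III. Problem Statement

Consider $K$ independent graphs of sizes $N_1,\dots,N_K\ge2$. In graph $k$, the positions $\zeta_i^{(k)}$ are independent and uniform on $[0,1]$. Given the positions, the edges $S^{(k)}_{ij}$, $i<j$, are independent Bernoulli variables with means $W(\zeta_i^{(k)},\zeta_j^{(k)})$. We observe the graphs and the measurements
$$\bar\zeta_i^{(k)}=\zeta_i^{(k)}+\omega_i^{(k)},$$
where the errors $\omega_i^{(k)}$ are i.i.d. and independent of the positions and edges.

**Problem 1.** *Determine*
$$R^*=\inf_{\hat W}\ \sup_{W\in\mathcal H}\ \mathbb E\|\hat W-W\|^2$$
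*when (AS1) $1/2\le\alpha\le1$, and (AS2) the error law is known and is either uniform on $[-\sigma,\sigma]$ or Laplace with scale $\sigma$, for a fixed $\sigma>0$.*

We set $\beta=1$ for uniform noise and $\beta=2$ for Laplace noise. We also put $M=\sum_kN_k^2$ and $\Lambda=\log M$.

**Remark 1 (Graph signals).** In [1], the graphs are seen only through nodal signals. If the signals depend on $W$ and the positions only through the graphs, our lower bound applies to every method that uses them, however many signals are available. Our upper bound describes what is attainable once the graphs have been recovered.

## IV. Minimax Rates

### A. Networks of Arbitrary Sizes

Resolving $W$ on a $d\times d$ grid means reaching squared error $d^{-2\alpha}$. Call graph $k$ *large at resolution $d$* if $N_k\ge d^{2\alpha}$, and *small* otherwise. This is the size at which the edges of a node begin to distinguish probabilities that differ by $d^{-\alpha}$. Let $M_{\rm L}(d)$ and $M_{\rm S}(d)$ be the sums of $N_k^2$ over the large and small graphs. Put
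$$w(n,d)=\min\{nd^{-2\beta},\,n^2d^{-4\beta}\},$$
and define the *shape information* and the *placement information*
$$A(d)=d^{-2\alpha}M_{\rm L}(d)+d^{-2\alpha-4\beta}M_{\rm S}(d),$$
$$B(d)=\sum_{k\text{ large}}w(N_k,d)+d^{-2\alpha-4\beta}M_{\rm S}(d).$$
Both are nonincreasing in the real variable $d\ge1$. A template has about $d^2$ free parameters and a relabeling has about $d$, which suggests
$$d_*=\sup\{d\ge1:\ A(d)\ge d^2\ \text{ and }\ B(d)\ge d\}.$$
Since $A(d)\le M$ and $A(d),B(d)\ge d^{-10}\sqrt M$, we have $M^{1/24}\le d_*\le M^{1/2}$.

**Theorem 1.** *Under (AS1) and (AS2), for every $K$ and all sizes with $M\ge C$,*
$$c\,\Lambda^{-60}\,d_*^{-2\alpha}\ \le\ R^*\ \le\ C\,\Lambda^{7}\,d_*^{-2\alpha}.$$

**Proof of Theorem 1.** See Appendix B for the upper bound and Appendix C for the lower bound.

The powers of $\Lambda$ are not optimized. Below, $\approx$ means equality up to constants and powers of $\Lambda$.

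### B. Networks of Equal Size

**Corollary 1.** *If $N_k=n$ for all $k$, then*
$$R^*\approx (Kn)^{-\frac{2\alpha}{2\beta+1}}+(Kn^2)^{-\frac{2\alpha}{4\beta+1}}+\min\Big\{\frac1n,\ (Kn^2)^{-\frac{\alpha}{\alpha+2\beta+1}}\Big\}.$$

*Proof.* Let $d'=\min\{(Kn)^{1/(2\beta+1)},(Kn^2)^{1/(4\beta+1)}\}$ and $d''=(Kn^2)^{1/(2\alpha+4\beta+2)}$, so that $d''\le d'$. For $d\le n^{1/(2\alpha)}$ all graphs are large and $A(d)\ge d^2B(d)$, so the two conditions reduce to $d\le d'$. For greater $d$ all graphs are small, and the conditions reduce to $d\le d''$. Hence $d_*=\min\{d',\max\{n^{1/(2\alpha)},d''\}\}$. ∎

For Lipschitz graphons ($\alpha=1$), the regimes are as follows.

| Minimax error | Uniform noise | Laplace noise |
|---|---|---|
| $(Kn)^{-2/(2\beta+1)}$ | $K\le n^{1/2}$ | $K\le n^{1/4}$ |
| $(Kn^2)^{-2/(4\beta+1)}$ | absent | $n^{1/4}\le K\le n^{5/2}$ |
| $1/n$ | $n^{1/2}\le K\le n^2$ | $n^{5/2}\le K\le n^4$ |
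| $(Kn^2)^{-1/(2\beta+2)}$ | $K\ge n^2$ | $K\ge n^4$ |

In the first regime, the edges sort the nodes into groups, and the cost lies in locating those groups. A single network gives $n^{-2\alpha/(2\beta+1)}$, which is polynomially faster than the classical rate of [9].

The second regime occurs when $\alpha<\beta$. The groups are still visible in each network, but in the hardest instances they cannot be matched across networks.

The plateau begins when the remaining features of $W$ are too faint to sort the nodes. For general $\alpha$, it covers
$$n^{(4\beta+1)/(2\alpha)-2}\le K\le n^{(2\beta+1)/\alpha-1},$$
a range of ratio $n^{1+1/(2\alpha)}$. Beyond it, the networks are worth as much as $Kn^2$ separately sampled node pairs.

### C. Combining Large and Small Networks

The two requirements can be met by different networks.

**Corollary 2.** *Let $\alpha=1$ and let the noise be uniform. One network with $n$ nodes gives $R^*\approx n^{-2/3}$, and $\lceil n^{7/2}\rceil$ networks with two nodes give $R^*\approx n^{-7/8}$. Together they give $R^*\approx n^{-1}$.*

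*Proof.* The first two claims follow from Corollary 1. For the union, take $d=\sqrt n$. The large network contributes $d^2$ to $A(d)$, and the small ones contribute at least $d$ to $B(d)$. For $d>\sqrt n$ all networks are small, and $A(d)<d^2$ once $n$ is large. Thus $d_*=\sqrt n$. ∎

## V. Estimator Development

Put $d_0=d_*/2$, $d=\lfloor d_0/\Lambda^3\rfloor$ and $\epsilon=d^{-\alpha}$. Here and in Appendix B, graphs are classified as large or small at resolution $d_0$. Since $A(d_0)\ge d_0^2$ and $B(d_0)\ge d_0$, at least one of three cases holds, and we fix one that does.

- **Case 1:** $d_0^{-2\alpha-4\beta}M_{\rm S}\ge d_0^2/2$.
- **Case 2:** $M_{\rm L}\ge d_0^{2+2\alpha}/2$ and $d_0^{-2\alpha-4\beta}M_{\rm S}\ge d_0/2$.
- **Case 3:** $M_{\rm L}\ge d_0^{2+2\alpha}/2$ and $\sum_{k\text{ large}}w(N_k,d_0)\ge d_0/2$.

A *block of order $n$* consists of $n$ row nodes with positions $\zeta_i$, another $n$ column nodes with positions $\zeta'_j$, their measurements, and the edges $S_{ij}$ between rows and columns. From each small graph we take one block of order $n_k=\lfloor N_k/2\rfloor$. From each large graph we take a training block and a testing block, on disjoint nodes, of order $n_k=\lfloor N_k/4\rfloor$. All blocks are independent.

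**Candidates.** Let $\mathcal Q$ be the set of $d\times d$ matrices with entries in $\{0,1/d,\dots,1\}$. In Case 1, the candidates are $\Pi Q$ for $Q\in\mathcal Q$. In Cases 2 and 3, we minimize
$$\sum_{\text{training blocks}}\ \sum_{i,j}\big(S_{ij}-Q_{z_iz'_j}\big)^2\tag{1}$$
over one common $Q\in\mathcal Q$ and labels $z_i,z_j'\in\{1,\dots,d\}$ for all training nodes. Call the minimizing matrix the template $\hat Q$. The candidates are the projections of the $d^{2d}$ matrices $(\hat Q_{\pi(a)\pi'(b)})_{a,b}$, where $\pi,\pi'$ range over all maps of $\{1,\dots,d\}$ into itself.

**Test statistic.** Fix a smooth $\phi\ge0$ supported in $(0,1)$ with integral 1, and let $\phi_m(x)=\phi(mx-\iota_m(x)+1)$. Lemma 1(a) provides weights $\mathbf v:\mathbb R\to\mathbb R^m$ with
$$\mathbb E\,\mathbf v(x+\omega)=\phi_m(x)\,\mathbf e_{\iota_m(x)},\qquad x\in[0,1],\tag{2}$$
where $\mathbf e_a$ is a coordinate vector. Given $m\times m$ matrices $\Psi_{ij}$, a block of order $n$ yields
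$$T=\frac1{n^2}\sum_{i,j}\mathbf v(\bar\zeta_i)^\top\Psi_{ij}\,\mathbf v(\bar\zeta_j').\tag{3}$$
Let $T_k$ be this statistic for graph $k$, and put $w_k=w(n_k,d)$. Candidate $V$ *beats* candidate $V'$ if $\sum_kw_kT_k>0$, with $\Psi_{ij}$ chosen as follows. Both choices change sign when $V$ and $V'$ are exchanged.

**Tests from small graphs (Cases 1 and 2).** Use the blocks of the small graphs, with $m=d$, $\Delta=V^d-V'^d$ and
$$\Psi_{ij}(a,b)=\big(S_{ij}-\tfrac12(V^d_{ab}+V'^d_{ab})\big)\Delta_{ab}.$$

**Tests from large graphs (Case 3).** In each testing block, minimize the squared error over the labels with $\hat Q$ held fixed. Let $\hat P_{ij}$ be the fitted probabilities.

If $\|V-V'\|<64L\epsilon$, neither candidate beats the other. Otherwise, choose $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge\|V-V'\|/4$ to maximize $t^2\,\mathrm{area}\{|V-V'|\ge t\}$. Put $m=\lceil(16L/t)^{1/\alpha}\rceil\le d$, and let $E$ be the set of cells on which $|V^m-V'^m|\ge3t/4$. Use the testing blocks, with
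$$\Psi_{ij}(a,b)=\mathbf 1_E(a,b)\,\operatorname{sign}\big(|\hat P_{ij}-V'^m_{ab}|-|\hat P_{ij}-V^m_{ab}|\big).$$
Taking signs is what gains over linear deconvolution. It turns a faint difference between candidates into a signal of constant size.

**Selection.** The score of a candidate is its greatest distance to a candidate that beats it, or zero if there is none. The estimate $\hat W$ is a candidate of least score.

## VI. Conclusion and Future Work

We determined, up to logarithmic factors, how well a shared graphon can be estimated from networks with noisy latent positions. The answer depends on the whole list of sizes, through separate requirements for shape and placement. On the plateau, for instance, further networks of the same size do not improve the rate.

Our estimator uses exhaustive search and requires $\alpha$, $L$ and the noise law. We leave open the rates attainable in polynomial time, the exact logarithmic factors, and smoothness outside $[1/2,1]$.

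## Appendix A: Auxiliary Lemmas

Let $p$ and $\bar p$ be the densities of $\omega$ and $\bar\zeta$. Define the contraction
$$\mathcal Tg=\mathbb E[g(\zeta)\mid\bar\zeta]=(p*g)/\bar p$$
from $L^2[0,1]$ to $L^2(\bar p)$. Let $\mathcal L\subset L^2[0,1]$ consist of the functions that are constant on the complement of $[\frac14,\frac34]$. The noise law enters the proofs only through the next lemma.

**Lemma 1 (Noise).**

*(a) For each $m$ there are weights satisfying (2), with $\|\mathbf v\|_1\le Cm^\beta$ everywhere and $\mathbb E|v_a(x+\omega)|\le Cm^{\beta-1}$ for all $a$ and $x$.*

*(b) The singular values of $\mathcal T$ on $\mathcal L$ satisfy $\tau_j\le Cj^{-\beta}$.*

*(c) Let $D\ge2$, $\theta\in[0,1)$, and $x_j=(j+\theta)/(4D)$ for $0\le j<4D$. Let the signs $\varsigma_j$ equal $\pm(+,-,-,+)$ on each successive group of four indices. Put*
$$p_\theta=\frac1{4D}\sum_jp(\cdot-x_j),\qquad q=\frac1{4D}\sum_j\varsigma_j\,p(\cdot-x_j).$$
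*Then $\int q^2/p_\theta\le CD^{-2\beta}\log D$.*

**Proof of Lemma 1.** (a) Let $g_a(x)=\phi(mx-a+1)$. For Laplace noise, take $v_a=g_a-\sigma^2g_a''$ and use that $p-\sigma^2p''$ is the Dirac mass. For uniform noise, take
$$v_a(t)=2\sigma\sum_{0\le j\le1/(2\sigma)}g_a'\big(t-(2j+1)\sigma\big),$$
for which $\mathbb Ev_a(x+\omega)$ telescopes to $g_a(x)$. The bounds hold because the $g_a$ have disjoint supports of length at most $1/m$ and $p$ is bounded.

(b) Split $[\frac14,\frac34]$ into $J$ equal intervals. Let $g$ vanish outside them and be orthogonal to affine functions on each. These conditions have codimension $2J+1$ in $\mathcal L$. Then $g=\tilde g^{(\beta)}$, where $\tilde g$ is supported in $[\frac14,\frac34]$ and $\|\tilde g\|\le J^{-\beta}\|g\|$.

For uniform noise, $p*g=(\tilde g(\cdot+\sigma)-\tilde g(\cdot-\sigma))/(2\sigma)$, and $\bar p\ge c$ on its support. For Laplace noise, $p*g=\sigma^{-2}(p*\tilde g-\tilde g)$, and $\bar p\ge c$ on $[0,1]$. In both cases $\|\mathcal Tg\|\le C\|\tilde g\|$, so $\tau_{2J+2}\le CJ^{-\beta}$.

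(c) Consider Laplace noise. Each group of four contributes a second difference of $p$, divided by $4D$. This is $O(D^{-3}e^{-|t|/\sigma})$ at $t$, except that the group whose cell contains $t$ contributes $O(D^{-2})$. Thus $|q(t)|\le CD^{-2}e^{-|t|/\sigma}$, while $p_\theta(t)\ge ce^{-|t|/\sigma}$.

For uniform noise, let $n(t)$ count the $x_j$ within $\sigma$ of $t$. Sums of consecutive signs are at most 2 in absolute value, so $q^2/p_\theta\le C/(Dn(t))$ wherever $n(t)\ge1$. At such a point, $n(t)\ge\max\{1,cDr\}$, where $r$ is the distance from $t$ to the nearer end of $[x_0-\sigma,x_{4D-1}+\sigma]$. Integration gives $CD^{-2}\log D$. ∎

**Lemma 2 (Concentration).** *Consider a block of order $n$, and let $\mathcal F$ be generated by its true positions and edges. Fix $G\in[0,1]^{m\times m}$, and put $\gamma=\|G\|^2$ and $w=w(n,m)$. Suppose that the $\Psi_{ij}$ in (3) are $\mathcal F$-measurable, with $|\Psi_{ij}|\le G$ entrywise. Let $U=n^{-2}\sum_{i,j}f(\zeta_i,\zeta_j',S_{ij})$, where $|f(x,y,\cdot)|\le CG(x,y)$. Then*
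$$Y=T-\mathbb E[T\mid\mathcal F]+U-\mathbb EU$$
*satisfies $\mathbb Ee^{\lambda Y}\le\exp(C\lambda^2\gamma/w)$ for $|\lambda|\le cw$.*

**Proof of Lemma 2.** Write $\mathbf v(\bar\zeta_i)=\boldsymbol\mu_i+\tilde{\mathbf v}_i$, where $\boldsymbol\mu_i$ is the conditional mean (2), and do the same for the columns. Then $Y$ is the sum of $U-\mathbb EU$, two terms linear in the centered weights, and one bilinear term. By Hölder's inequality, it suffices to bound each of the four.

*The term $U-\mathbb EU$.* Following Hoeffding [16], write $U$ as the average over $n$ cyclic diagonals. Each diagonal is a mean of $n$ independent bounded variables with second moments at most $C\gamma$. Jensen's inequality and Bernstein's moment bound give $\exp(C\lambda^2\gamma/n)$, and $w\le n$.

*The linear terms.* The row term is $n^{-1}\sum_i\tilde{\mathbf v}_i^\top\boldsymbol\psi_i$, with $\boldsymbol\psi_i=n^{-1}\sum_j\Psi_{ij}\boldsymbol\mu'_j$. Given $\mathcal F$, its summands are independent, centered and bounded by $Cm^\beta$. Let $\gamma_j=m^{-1}\sum_aG_{a,\iota_m(\zeta'_j)}^2$. By Cauchy–Schwarz and Lemma 1(a), each summand has conditional variance at most
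$$Cm^{2\beta-1}\sum_a\psi_i(a)^2\le Cm^{2\beta}n^{-1}\sum_j\gamma_j .$$
The conditional moment generating function is therefore at most $\exp(C\lambda^2m^{2\beta}n^{-2}\sum_j\gamma_j)$. The $\gamma_j$ are independent, lie in $[0,1]$ and have mean $\gamma$. Their coefficient is at most 1, so averaging gives $\exp(C\lambda^2m^{2\beta}\gamma/n)$. The column term is symmetric.

*The bilinear term.* This is $n^{-2}\sum g_{ij}$, with $g_{ij}=\tilde{\mathbf v}_i^\top\Psi_{ij}\tilde{\mathbf v}'_j$. As above, $|g_{ij}|\le Cm^{2\beta}$ and $\mathbb Eg_{ij}^2\le Cm^{4\beta}\gamma$. Symmetrize over the rows and then over the columns. The moment generating function is at most $\mathbb E\exp(\boldsymbol\varepsilon^\top H\boldsymbol\varepsilon')$, where $H=4\lambda n^{-2}(g_{ij})$ and $\boldsymbol\varepsilon,\boldsymbol\varepsilon'$ are independent vectors of random signs.

Since $|\lambda|\le cnm^{-2\beta}$, we have $\|H\|_F\le1/2$. Comparison with Gaussian vectors bounds the average over signs by
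$$\det(I-H^\top H)^{-1/2}\le e^{\|H\|_F^2}\le1+2\|H\|_F^2 .$$
The expectation is thus at most $\exp(C\lambda^2m^{4\beta}\gamma/n^2)$. ∎

**Lemma 3 (Least squares).** *Let $S$ have independent Bernoulli entries with mean $P$, and let $\hat P$ minimize $\|S-\cdot\|_F$ over a fixed finite set $\Theta$. Then*
$$\mathbb E\|\hat P-P\|_F^2\le C\min_{P_0\in\Theta}\|P_0-P\|_F^2+C\log(2|\Theta|).$$

**Proof of Lemma 3.** For $P_0\in\Theta$, we have $\|\hat P-P\|_F^2\le\|P_0-P\|_F^2+2X\|\hat P-P_0\|_F$. Here $X$ is the largest absolute inner product of $S-P$ with the unit vectors in the directions $P'-P_0$, $P'\in\Theta$. Hoeffding's inequality and a union bound give $\mathbb EX^2\le C\log(2|\Theta|)$. Rearranging proves the claim. ∎

**Lemma 4 (Erasure comparison, cf. [12, Thm. 3]).** *Let $s$, $Z$ and finitely many signs $Y_j$ have any joint law. Obtain $Y'$ by flipping each sign independently with probability $(1-\rho)/2$. Obtain $\tilde Y$ by revealing each sign independently with probability $\rho^2$ and erasing it otherwise. Then $I(s;Z,Y')\le I(s;Z,\tilde Y)$.*

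**Proof of Lemma 4.** Replace the outputs one at a time, letting $Z'$ contain $Z$ and all the other outputs. The strong data processing inequality for the binary symmetric channel [17] gives
$$I(s;Y_j'\mid Z')\le\rho^2I(s;Y_j\mid Z')=I(s;\tilde Y_j\mid Z').\qquad∎$$

## Appendix B: Proof of the Upper Bound

Let $Q_0$ be the matrix closest to $W$ among those projected to form the candidates. Put $r=\|Q_0-W\|$ and $V_0=\Pi Q_0$, so that $\|V_0-W\|\le r$.

Suppose that $V_0$ beats every candidate farther than $\delta$ from it. Then its score is at most $\delta$, and all those candidates have greater scores. Hence
$$\|\hat W-V_0\|\le\delta.\tag{4}$$
Events of probability $O(1/M)$ may be discarded, since the loss is at most 1 and $\epsilon^2\ge1/M$.

**Step 1: $\mathbb Er^2\le C\epsilon^2$.** Rounding $W^d$ gives an element of $\mathcal Q$ within $C\epsilon$ of $W$ uniformly. This settles Case 1.

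In Cases 2 and 3, the training blocks satisfy $n_k\ge d_0^{2\alpha}/5$ and $\sum n_k^2\ge cd_0^{2+2\alpha}$. The number of fits in (1) therefore has logarithm at most
$$C\Lambda\Big(d^2+\sum n_k\Big)\le C\epsilon^2\sum n_k^2 .$$
Let $\bar e$ be the mean, over all training entries, of the squared difference between the fitted value and $W(\zeta_i,\zeta_j')$. Lemma 3, applied given the positions, yields $\mathbb E\bar e\le C\epsilon^2$.

Since $\alpha\ge1/2$, we have $n_k/d\ge\Lambda^3/5$. By Chernoff's bound, with probability at least $1-1/M$, each of the $d$ cells contains at least $n_k/(2d)$ row nodes and $n_k/(2d)$ column nodes of every training block.

On this event, take a block whose mean squared error is at most $\bar e$. In every cell, pick one of its row nodes and one of its column nodes uniformly at random. Let $\pi,\pi'$ be their fitted labels. Each entry of the block is picked with probability at most $4d^2/n_k^2$. So the $d^2$ picked entries have expected mean squared error at most $4\bar e$, and some choice does at least this well. The Hölder condition then gives $r^2\le C(\bar e+\epsilon^2)$, which proves the claim.

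From now on we condition on the training blocks, which fixes the candidates, $V_0$ and $r$.

**Step 2: Cases 1 and 2.** Test $V=V_0$ against a candidate $V'$ with $\|V_0-V'\|\ge C(r+\epsilon)$. If this constant is large enough, then $\|\Delta\|\ge\epsilon$, and (2) gives
$$\mathbb ET_k=\tfrac12\|\Delta\|^2+\iint\phi_d(x)\phi_d(y)\,(W-V_0^d)\,\Delta\ \ge\ \tfrac14\|\Delta\|^2 .$$
Apply Lemma 2 with $G=|\Delta|$, $U=\mathbb E[T_k\mid\mathcal F]$ and $\lambda=-cw_k$, for a small $c$. By independence of the blocks,
$$\mathbb P\Big(\sum w_kT_k\le0\Big)\le\exp\Big(-c\epsilon^2\sum w_k\Big).$$
A small graph has $n_k\le d_0^{2\alpha}\le d_0^{2\beta}$, so $w_k\ge w(n_k,d_0)=n_k^2d_0^{-4\beta}$. Hence $\epsilon^2\sum w_k\ge cd_0^{-2\alpha-4\beta}M_{\rm S}$.

In Case 1 this is at least $cd_0^2$, and there are at most $\exp(Cd^2\Lambda)$ candidates. In Case 2 it is at least $cd_0$, and there are at most $\exp(Cd\Lambda)$ candidates. By a union bound, (4) holds with $\delta=C(r+\epsilon)$ outside an event of probability $1/M$. Thus $\mathbb E\|\hat W-W\|^2\le C\epsilon^2$.

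**Step 3: Case 3.** Put $\bar w=\sum w_k$, which is at least $cd_0$. For the testing blocks, define
$$e_k=n_k^{-2}\sum_{i,j}\big(\hat P_{ij}-V_0(\zeta_i,\zeta_j')\big)^2,\qquad Z=\bar w^{-1}\sum w_ke_k .$$
The matrix $(Q_0(\zeta_i,\zeta_j'))_{i,j}$ is one of the $d^{2n_k}$ available fits. Lemma 3 and $\|V_0-W\|\le r$ give $\mathbb Ee_k\le C(r^2+\Lambda/n_k)$. So $\mathbb EZ\le C(r^2+\epsilon^2)$.

Test $V_0$ against $V'$ at distance $\delta'\ge64L\epsilon$, and let $\mu$ be the area of $E$. Since $2Lm^{-\alpha}\le t/8$, the set $E$ contains $\{|V_0-V'|\ge t\}$. The region where $|V_0-V'|\ge\delta'/2$ carries at least three quarters of $\delta'^2$, and it splits into $O(\Lambda)$ dyadic levels. By the choice of $t$,
$$t^2\mu\ge c\,\delta'^2/\Lambda.\tag{5}$$

If $(\zeta_i,\zeta_j')\in E$ and $|\hat P_{ij}-V_0(\zeta_i,\zeta_j')|<t/4$, then $\Psi_{ij}$ equals $+1$ on the cell containing $(\zeta_i,\zeta_j')$. By (2) and Markov's inequality,
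$$\mathbb E[T_k\mid\mathcal F]\ge U_k-Ce_k/t^2,$$
where
$$U_k=n_k^{-2}\sum_{i,j}\phi_m(\zeta_i)\phi_m(\zeta'_j)\mathbf 1_E(\zeta_i,\zeta'_j),\qquad \mathbb EU_k=\mu .$$
Thus $T_k\ge\mu+Y_k-Ce_k/t^2$, with $Y_k$ as in Lemma 2 for $G=\mathbf 1_E$ and $U=U_k$.

Put $\eta=(d/m)^{2\beta}$. Then $w(n_k,m)\ge\eta w_k$. Because $\beta\ge\alpha$, we also have $\eta\ge ct^2/\epsilon^2$. Lemma 2 with $\lambda=-c\eta w_k$, followed by (5), gives
$$\mathbb P\Big(\sum w_kY_k\le-\mu\bar w/2\Big)\le e^{-c\eta\mu\bar w}\le e^{-cd_0/\Lambda}.$$
There are at most $\exp(Cd_0/\Lambda^2)$ candidates. So, with probability at least $1-1/M$, every such test satisfies
$$\sum w_kT_k\ge\bar w\,(\mu/2-CZ/t^2).$$
By (5), the right side is positive whenever $\delta'^2>C\Lambda Z$. Hence (4) holds with $\delta^2=C(\epsilon^2+\Lambda Z)$.

In all three cases, Step 1 now gives
$$\mathbb E\|\hat W-W\|^2\le C\Lambda\epsilon^2\le C\Lambda^7d_*^{-2\alpha}.\qquad∎$$

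## Appendix C: Proof of the Lower Bound

Put $d_1=2d_*$, and classify the graphs at resolution $d_1$. Either $B(d_1)<d_1$ or $A(d_1)<d_1^2$. Let $D$ be the least multiple of 4 exceeding $\Lambda^{30}d_1$, and put $\rho=\min\{L,1\}D^{-\alpha}$. Every small graph satisfies
$$N_k\rho^2\le\Lambda^{-30}.\tag{6}$$

In each case we construct a family
$$W_s=\tfrac12(1+\rho f_s)\in\mathcal H,\qquad s\in\mathcal S,$$
with $|f_s|\le1/4$ and $\|f_s-f_{s'}\|\ge c$ for $s\ne s'$. For uniformly random $s$, we show that $I(s;\text{data})=o(\log|\mathcal S|)$ as $M\to\infty$. Fano's inequality [18] then gives $R^*\ge c\rho^2\ge c\Lambda^{-60}d_*^{-2\alpha}$.

Two reductions are used in both cases. First, mutual information is subadditive over observations that are independent given $s$.

Second, the sign $2S_{ij}-1$ can be generated by drawing a sign $Y_{ij}$ of mean $f_s(\zeta_i,\zeta_j)$ and flipping it with probability $(1-\rho)/2$. By Lemma 4, we may replace the edges of each small graph by the values $Y_{ij}$ on an independent Erdős–Rényi graph $\Gamma_k$ with edge probability $\rho^2$. Given $s$ and the $\Gamma_k$, the data on different connected components are independent. Isolated nodes carry no information about $s$.

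Let $h(\theta)=\min\{\theta,1-\theta\}$, and write $\{x\}$ for the fractional part of $x$.

**Insufficient placement information: $B(d_1)<d_1$.** Divide each of the $D$ cells into four quarters. For $s\in\{\pm1\}^D$, let $\varsigma_s(x)$ take the values $s_a(+,-,-,+)$ on the quarters of cell $a$. Put
$$u_s(x)=\varsigma_s(x)\,h(\{4Dx\}),\qquad f_s(x,y)=u_s(x)u_s(y).$$
The function $u_s$ is $4D$-Lipschitz and bounded by $1/2$, so $W_s\in\mathcal H$. A random choice gives a set $\mathcal S$ with $\log|\mathcal S|\ge cD$ and $|\langle s,s'\rangle|\le D/2$ for distinct members. These members are separated, because $\|f_s-f_{s'}\|^2=2(\|u_s\|^4-\langle u_s,u_{s'}\rangle^2)\ge c$.

Consider a group of $\nu$ nodes. Reveal $\theta_i=\{4D\zeta_i\}$ and $\xi_i=\xi\,\varsigma_s(\zeta_i)$, where $\xi$ is one hidden random sign for the whole group. The revealed variables are independent of $s$, and they determine all values $f_s(\zeta_i,\zeta_j)$ in the group. The edges of the group therefore add no further information.

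In the notation of Lemma 1(c), the measurements have conditional density
$$\tfrac12\prod_i(p_{\theta_i}+\xi_iq_i)+\tfrac12\prod_i(p_{\theta_i}-\xi_iq_i).$$
Only the $q_i$ depend on $s$. They integrate to zero, and $\kappa_i=\int q_i^2/p_{\theta_i}\le\kappa$, where $\kappa=C\Lambda d_1^{-2\beta}$. Relative to $\prod_ip_{\theta_i}$, this density satisfies
$$1+\chi^2=\tfrac12\prod_i(1+\kappa_i)+\tfrac12\prod_i(1-\kappa_i)\le\cosh(\nu\kappa).$$
So the group carries information at most $\log\cosh(\nu\kappa)\le\min\{\nu\kappa,\nu^2\kappa^2\}$.

Treat each large graph as one group. It contributes at most $C\Lambda^2w(N_k,d_1)$.

For a small graph, treat each component of $\Gamma_k$ as a group. A component with $\nu\ge2$ nodes contributes at most $4\binom\nu2\kappa^2$. By (6), two given nodes are connected with probability at most $\sum_{l\ge1}N_k^{l-1}\rho^{2l}\le2\rho^2$. The graph therefore contributes at most
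$$4N_k^2\rho^2\kappa^2\le C\Lambda^2N_k^2d_1^{-2\alpha-4\beta}.$$
Summing over all graphs gives $I(s;\text{data})\le C\Lambda^2B(d_1)=o(D)$, as required.

**Insufficient shape information: $A(d_1)<d_1^2$.** Now let $s$ be a symmetric sign matrix indexed by the cells of $[\frac14,\frac34]$. Put
$$f_s(x,y)=s_{\iota_D(x)\iota_D(y)}\,h(\{Dx\})\,h(\{Dy\})$$
on $[\frac14,\frac34]^2$, and $f_s=0$ elsewhere. Again $W_s\in\mathcal H$. The Varshamov–Gilbert bound [18] gives a separated family with $\log|\mathcal S|\ge cD^2$.

For the large graphs, reveal the true positions. Each edge then contributes at most $\rho^2$, for a total of at most $\rho^2M_{\rm L}\le d_1^2=o(D^2)$.

For the small graphs, we group the components of the $\Gamma_k$ by isomorphism type. Let $F$ be a connected graph with $l\ge1$ edges and $\nu\le l+1$ nodes. There are at most $(l+1)^{2l}$ types with $l$ edges. By (6), the expected number of copies of $F$ in all the $\Gamma_k$ is at most
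$$\sum_{k\text{ small}}N_k^{l+1}\rho^{2l}\le\rho^2M_{\rm S}\,\Lambda^{-30(l-1)}\le d_1^{4\beta+2}\Lambda^{-30(l-1)}.\tag{7}$$
A component with at least $\lceil\Lambda\rceil$ edges contains a connected subgraph with exactly that many. By (7) and $d_1\le2\sqrt M$, such a component exists with probability $o(1)$. This event contributes $o(\log|\mathcal S|)$ to the information, so it remains to consider $l<\lceil\Lambda\rceil$.

*Claim: for $1\le R\le M$, any $R$ components of type $F$ carry information at most $(C\Lambda)^{3l}R^{1/(2\beta+1)}$.*

One component yields measurements $\bar\zeta$ and signs $y\in\{\pm1\}^l$. Relative to the law with independent uniform signs, their density is
$$\ell_s(\cdot,y)=\mathcal T^{\otimes\nu}g_{s,y},\qquad g_{s,y}(x)=\prod_{ij\in F}\big(1+y_{ij}f_s(x_i,x_j)\big).$$
We have $g_{s,y}\in\mathcal L^{\otimes\nu}$, and both $g_{s,y}$ and $\ell_s$ take values in $[2^{-l},2^l]$.

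Let $1/M\le t\le1$ and $\gamma=(1+1/\Lambda)/\beta$. By Lemma 1(b), the number of singular values of $\mathcal T^{\otimes\nu}$ on $\mathcal L^{\otimes\nu}$ exceeding $t$ is at most
$$t^{-\gamma}\Big(\sum_j\tau_j^\gamma\Big)^\nu\le t^{-1/\beta}(C\Lambda)^{l+1}.$$
Allowing for the $2^l$ values of $y$, all the $\ell_s$ lie within $L^2$ distance $2^lt$ of a subspace of dimension at most $2^lt^{-1/\beta}(C\Lambda)^{l+1}$. Their norms are at most $2^l$. A volume argument gives a net of radius $4\cdot2^lt$, chosen from among the $\ell_s$, whose log-cardinality is at most $(C\Lambda)^{3l}t^{-1/\beta}$.

Since the densities are at least $2^{-l}$, each $\ell_s$ is within Kullback–Leibler divergence $16\cdot8^lt^2$ of a net point. As in [14], compare the law of the $R$ components with the uniform mixture of the $R$-fold products of the net points. This bounds the information by
$$(C\Lambda)^{3l}t^{-1/\beta}+16\cdot8^lRt^2 .$$
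Taking $t=R^{-\beta/(2\beta+1)}$ proves the claim.

Finally, average over the $\Gamma_k$ using Jensen's inequality and (7), and sum over the types. Since $2\beta+1\le5$, the remaining information is at most
$$\sum_{1\le l<\lceil\Lambda\rceil}(l+1)^{2l}(C\Lambda)^{3l}\,d_1^2\,\Lambda^{-6(l-1)}\le C\Lambda^5d_1^2=o(D^2).$$
This completes the proof of Theorem 1. ∎
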